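# Sharp Step Complexity of Discrete Diffusion on $\mathbb N^d$: Half a Moment for the Biased Random Walk

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of a discrete diffusion model for count data can depend on the size of the counts as well as on the dimension. For the biased random walk on $\mathbb N^d$, Conforti, Durmus, Pham and Raoul proved that an Euler sampler reaches total variation error $\tilde O(\varepsilon)$ in $\tilde O((d+\mathbf m_2)/\varepsilon^2)$ steps, where $\mathbf m_2$ is the second moment of the data. We show that, with the best time grid, the worst-case number of steps of this sampler is
$$\tilde\Theta\Big(\frac{d+(d\,\mathbf m_2)^{1/4}}{\varepsilon}\Big).$$
The relevant quantity is the moment of order $1/2$ of the total count. One explicit $K$-step grid has error $O\big(d\log^3K/K+\mathbb E\min\{1,\|X_0\|_1^{1/2}/K\}\big)$ for every data distribution, with no moment assumption. Score errors enter only through the entropic loss. We prove matching lower bounds for every grid, on the output law and with exact scores. They also determine the complexity under a moment of any order $p\le1$, where the exponent of $\varepsilon$ changes at $p=1/2$.

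## 1 Introduction

Discrete diffusion models (DDMs) generate data by reversing a continuous-time Markov chain (Campbell et al., 2022; Lou et al., 2024). Most of their theory concerns finite alphabets. Count data have no alphabet size, and one must find which feature of the distribution replaces it.

Conforti et al. (2025) analyzed a DDM on $\mathbb N^d$ whose forward process is a biased random walk. Their sampler freezes the score during each time step. Their Theorem 3.3.2 gives total variation error $\tilde O(\varepsilon)$ after $\tilde O((d+\mathbf m_2)/\varepsilon^2)$ steps, where $\mathbf m_2=\mathbb E\|X_0\|_2^2$. For $d$ counts of size $n$, this is about $dn^2/\varepsilon^2$ steps.

This paper determines how far that guarantee can be improved. For counts of size $n$ the answer is $(d+\sqrt{dn})/\varepsilon$, up to logarithmic factors. The upper bound holds for the same sampler, on a grid that depends only on the number of steps. Each term is necessary, for a different reason. The square root of the total count appears because a frozen birth rate lags behind the true one, and the lag must stay below the Poisson fluctuations. The term $d/\varepsilon$ appears because the sampler misallocates mass between the invariant law and a hidden random code.

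**Notation.** For a nonnegative vector $x$ we write $|x|=\sum_ix_i$. The letters $c,C$ denote positive absolute constants that may change from line to line. We set $\|\mu-\nu\|_{\rm TV}=\sup_{\mathsf A}|\mu(\mathsf A)-\nu(\mathsf A)|$, and
$$\ell(y,z)=y\log(y/z)-y+z,\qquad \ell(0,z)=z,\qquad \psi(z)=z-1-\log z .$$
For $y\ge0$ and $v,z>0$,
$$0\le\ell(y,z)\le\frac{(y-z)^2}{z},\qquad \ell(y,z)=\ell(y,v)+\ell(v,z)+(y-v)\log\frac vz.\tag{1}$$

## 2 The discrete diffusion model

### 2.1 The biased random walk and its time-reversal

A move $\sigma=(i,\pm)$ sends $x$ to $\sigma x=x\pm e_i$. The forward process $(X_t)_{t\ge0}$ starts from the data distribution $\mu^\star$ and has generator
$$\mathcal LF(x)=\sum_\sigma q_\sigma(x)[F(\sigma x)-F(x)],\qquad q_{i+}(x)=1,\quad q_{i-}(x)=x_i .$$
Terms with zero rate are omitted throughout. The process is reversible for $\gamma=\mathrm{Poi}(1)^{\otimes d}$. If $\mu_t$ is the law of $X_t$, then $f_t=\mu_t/\gamma$ is positive for $t>0$ and solves $\partial_tf=\mathcal Lf$.

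The score is $u_\sigma(t,x)=f_t(\sigma x)/f_t(x)$. The time-reversed process has rates $\lambda_\sigma=q_\sigma u_\sigma$, namely
$$\lambda_{i+}=b_i:=\frac{(x_i+1)\mu_t(x+e_i)}{\mu_t(x)},\qquad \lambda_{i-}=a_i:=\frac{\mu_t(x-e_i)}{\mu_t(x)} .$$
When $x_i=0$ we set $u_{i-}=1$, which is the value Conforti et al. (2025) give to the score off the edges of the chain. The same convention applies to estimated scores. We always use forward time, so the reversed process runs towards $t=0$.

### 2.2 Approximation of the time-reversal process

A *grid with $K$ steps* is a sequence $\mathbf s$ of times $T=s_0>s_1>\dots>s_K=\eta\ge0$. Step $k$ is the interval $I_k=[s_{k+1},s_k]$, of length $h_k$.

Let $\hat u$ be a positive estimate of the score. The sampler of Conforti et al. (2025, Algorithm 3) draws $Y_T\sim\gamma$. During step $k$ it makes the move $\sigma$ from the current state $y$ at rate
$$q_\sigma(y)\,\hat u_\sigma(s_k,Y_{s_k}),$$
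and it outputs $Y_\eta$. Each step uses one score evaluation. For exact scores we write
$$\mathrm{err}(\mu^\star,\mathbf s)=\|\mu^\star-\mathrm{Law}(Y_\eta)\|_{\rm TV}.$$

## 3 Main results

### 3.1 An upper bound for arbitrary data

For $K\ge2$, let $\mathbf s^K$ be the grid with $T=2\log K$ and $\eta=K^{-2}$ whose points are equally spaced in the variable
$$\omega(t)=\frac{\log(e^t-1)}{\log K}-4e^{-t/4}.$$
Our only assumption concerns the entropic loss at the grid times.

**H1.** $\displaystyle\sum_{k=0}^{K-1}h_k\,\mathbb E\Big[\sum_\sigma q_\sigma\,\ell(u_\sigma,\hat u_\sigma)(s_k,X_{s_k})\Big]\le\mathcal E^2$.

**Theorem 3.1.1.** *Let $\mu^\star$ be any distribution on $\mathbb N^d$, and assume H1 on the grid $\mathbf s^K$. Then*
$$\|\mu^\star-\mathrm{Law}(Y_\eta)\|_{\rm TV}\le C\Big(\underbrace{\frac{d\log^3K}{K}}_{\text{dimension}}+\underbrace{\mathbb E\min\Big\{1,\frac{\sqrt{|X_0|}}{K}\Big\}}_{\text{size of the counts}}+\underbrace{\mathcal E}_{\text{score error}}\Big).$$

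*Proof.* See Section 5.1. ∎

**Remark 3.1.1.** With exact scores the sampler converges for every $\mu^\star$, even if $\mathrm{KL}(\mu^\star|\gamma)=\infty$. Conforti et al. (2025) impose an $\mathrm L^2$ condition on the score error in addition to an entropic one. No such condition is needed here.

### 3.2 Lower bounds

Both lower bounds allow any horizon, any early stopping time and any step sizes.

**Theorem 3.2.1.** *Let $\vartheta\ge2$, $m=d\vartheta$, $w\in(0,1]$ and $\mu^\star=(1-w)\gamma+w\,\mathrm{Poi}(\vartheta)^{\otimes d}$. For every grid $\mathbf s$ with $K$ steps:*

*(i) if $w=1$, then $\mathrm{err}(\mu^\star,\mathbf s)\ge c\min\{1,\sqrt m/K\}$;*

*(ii) for every $w$, $\mathrm{err}(\mu^\star,\mathbf s)\ge w-2e^{-cm/K^2}$.*

**Theorem 3.2.2.** *For every grid $\mathbf s$ with $K$ steps there is a distribution $\mu^\star$ with $\mathbb E|X_0|\le3d/2$, $\mathbb E\|X_0\|_2^2\le3d$, and scores in $[1/3,3]$ at all times, such that*
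$$\mathrm{err}(\mu^\star,\mathbf s)\ge c\min\{1,d/K\}-Ce^{-cd}.$$

*Proofs.* See Sections 5.2 and 5.3. ∎

### 3.3 The optimal number of steps

For a class $\mathcal C$ of distributions, let $K^\star(\mathcal C,\varepsilon)$ be the least number of steps of a grid $\mathbf s$ with $\mathrm{err}(\mu^\star,\mathbf s)\le\varepsilon$ for all $\mu^\star\in\mathcal C$.

**Corollary 3.3.1.** *Let $\varepsilon$ be below a small absolute constant. For each class in the table,*
$$\frac{c}{\sqrt{\log(1/\varepsilon)}}\Big(\frac d\varepsilon+R\Big)\le K^\star(\mathcal C,\varepsilon)\le C\Big(\frac d\varepsilon\log^3\frac d\varepsilon+R\Big).$$
*In the last row the constants may depend on $p$.*

| Class $\mathcal C$ | Range | $R$ |
|---|---|---|
| $\mathbb E\lVert X_0\rVert_2^2\le\mathbf m_2$ | $\mathbf m_2\ge6d$ | $(d\,\mathbf m_2)^{1/4}/\varepsilon$ |
| $\mathbb E\lvert X_0\rvert^p\le M^p$, $\ 1/2\le p\le1$ | $M\ge2^{1/p}d$ | $\sqrt M/\varepsilon$ |
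| $\mathbb E\lvert X_0\rvert^p\le M^p$, $\ 0<p<1/2$ | $M\ge2^{1/p}d$ | $\sqrt M/\varepsilon^{1/(2p)}$ |

*Proof.* The upper bounds follow from Theorem 3.1.1. For the first two rows use Jensen's inequality and $|x|^2\le d\|x\|_2^2$. For the third use $\min\{1,\sqrt y\}\le y^p$.

For the term $R$ in the first two rows, apply Theorem 3.2.1(i) with $d(\vartheta^2+\vartheta)=\mathbf m_2$, or with $m=M$. This gives $K^\star\ge cR$. In the third row take $w=3\varepsilon$ and $m=M(2w)^{-1/p}$. Then $\mathbb E|X_0|^p\le d^p+wm^p\le M^p$, and part (ii) gives $K^\star\ge c\sqrt{m/\log(1/\varepsilon)}$.

Every class contains the examples of Theorem 3.2.2. So $K^\star\ge cd/\varepsilon$ when the term $Ce^{-cd}$ there is at most $\varepsilon$. Otherwise $d\le C\log(1/\varepsilon)$, and Theorem 3.2.1(i) with $\vartheta=2$ gives $K^\star\ge c\sqrt d/\varepsilon$, which suffices. ∎

## 4 Related works

**Models for count data.** The closest earlier result is Theorem 3.3.2 of Conforti et al. (2025). We know of no sharper bound for their model. Other dynamics on counts are studied by Soatto et al. (2026) and by Wei and Pearson (2026). Pellerin et al. (2026) prove Wasserstein bounds for mixed Poisson diffusions under regularity conditions on the rates. For reaction networks, Anderson et al. (2011) analyzed the bias of $\tau$-leaping in large populations. Theorem 3.2.1 exploits a bias of that kind.

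**Convergence rates.** For uniform noise on a finite alphabet, Dmitriev et al. (2026) obtain KL error $\varepsilon^2$ in $\tilde O(d/\varepsilon^2)$ steps, together with a lower bound in KL that is linear in $d$. Liang et al. (2026) prove upper and lower bounds in total variation for masked diffusion. For Gaussian noise, Li and Yan (2025) proved the rate $\tilde O(d/K)$ in total variation, which suggested the first term in Theorem 3.1.1. Our proof is different.

Our upper bound uses three known ideas. The first writes a log-likelihood as an integrated estimation loss (Atar and Weissman, 2012; Kong et al., 2023). The second is semi-log-convexity of the semigroup (Gozlan et al., 2023). The third is the integrated control of the posterior covariance (Benton et al., 2024). Lemma 5.1.4 is a jump-process analogue of the formula for the derivative of relative Fisher information along the heat flow (Wibisono, 2025).

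**Query lower bounds.** Xun and Price (2026) introduced random codes of hidden size to prove lower bounds for Gaussian diffusion with inexact scores. Wang and Zhang (2026) combine dyadic code sizes with capped likelihood ratios to show that nearly $d$ queries can be necessary when score errors are allowed. The estimates in Lemma 5.3.2(b), which handle coarse grids, are of the same type. The factor $1/\varepsilon$ in Theorem 3.2.2 needs a different argument, based on bridges of the sampler.

Our lower bounds concern the sampler of Section 2.2 with deterministic grids, and make no claim about other algorithms. The example in Theorem 3.2.2 depends on the grid, while those in Theorem 3.2.1 do not.

## 5 Proofs

The arguments are organized as follows.

- For the upper bound, we condition Girsanov's log-likelihood ratio on the data point. Its conditional mean controls total variation linearly, so Pinsker's inequality is not needed for the discretization error.
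- This conditional mean is the quadrature error of a denoising loss, plus a drift term. We bound the variation of the loss in time. The drift term produces the half moment.
- For the lower bounds, we compare the sampler with an explicit chain: one with Poisson marginals for Theorem 3.2.1, and the stationary chain for Theorem 3.2.2.

### 5.1 The upper bound

#### 5.1.1 Characterization of the score

Put $\alpha=\alpha_t=e^{-t}$ and $\rho=\rho_t=1-\alpha_t$. View each coordinate as a population in which particles arrive at rate one and each particle dies at rate one. At time $t$, let $D_i$ count the dead original particles and $A_i$ the living arrivals. Then $X_t=X_0-D+A$. Given $X_0=x_0$, the variables $D_i\sim\mathrm{Bin}(x_{0,i},\rho)$ and $A_i\sim\mathrm{Poi}(\rho)$ are independent. We write $\mathbb E^{x_0}$ for this conditioning, and drop the time index when it is clear. Set
$$\Lambda_{i+}=B_i:=\rho+\alpha D_i/\rho,\qquad \Lambda_{i-}=A_i/\rho .$$

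Given $X_0$, the time-reversal formula for the chain $(D,A)$ yields three kinds of backward jumps:
$$D_i\to D_i-1\text{ at rate }B_i-\rho,\qquad A_i\to A_i+1\text{ at rate }\rho,\qquad A_i\to A_i-1\text{ at rate }A_i/\rho .$$
So the backward move $\sigma$ of $X$ has intensity $\Lambda_\sigma$. Let $\tilde{\mathcal G}$ be $-\partial_t$ plus the generator of these jumps, and let $\mathcal G$ be $-\partial_t$ plus the generator with rates $\lambda_\sigma$. Dynkin's formula reads
$$-\tfrac{d}{dt}\mathbb E^{x_0}F=\mathbb E^{x_0}\tilde{\mathcal G}F,\qquad -\tfrac d{dt}\mathbb EF=\mathbb E\,\mathcal GF,\tag{2}$$
for functions of $(t,D,A)$ and of $(t,X)$ respectively.

**Lemma 5.1.1.** *We have $\mathbb E[\Lambda_\sigma|X]=\lambda_\sigma(X)$, so $b_i\ge\rho$. The matrix $\mathsf C(x)=\mathrm{Cov}(\Lambda\,|\,X=x)$ satisfies*
$$\lambda_\sigma(x)[\lambda_{\sigma'}(\sigma x)-\lambda_{\sigma'}(x)]=\mathsf C_{\sigma\sigma'}-\Gamma_{\sigma\sigma'},\tag{3}$$
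*where $\Gamma_{i+,i+}=\alpha(b_i-\rho)/\rho$, $\Gamma_{i-,i-}=a_i/\rho$, $\Gamma_{i+,i-}=-1$, and all other entries vanish. Moreover,*
$$\tilde{\mathcal G}\Lambda_{i\pm}=\pm(\Lambda_{i\pm}-1),\qquad \mathcal G\lambda_{i\pm}=\pm(\lambda_{i\pm}-1).\tag{4}$$

The second identity in (4) is from Conforti et al. (2025, Lemma 5.2.5). Next define
$$\xi_i(x)=1+\rho\max\{0,\ b_i(x)-2x_i,\ x_i-2b_i(x)\},\qquad \Xi(x)=\max_i\ \max_{y\in\mathbb N^d,\ \|y-x\|_1\le1}\xi_i(y).$$

**Lemma 5.1.2.** *For every $\mu^\star$ and $t>0$:*

*(a) $\mathbb Ee^{\xi_i/4}\le C$ and $\mathbb Ee^{\Xi/8}\le Cd^2/\rho$.*

*(b) $\dfrac{b_i}{x_i+1}\le\dfrac{3\xi_i}\rho$ and $\dfrac{x_i+1}{b_i}\le\dfrac{3\xi_i}{\rho^2}$. If $\|y-x\|_1\le1$, then $b_i(y)\le4b_i(x)+3\Xi(x)/\rho$.*

*(c) $\mathbb Ea_i^2\le2/\rho$, $\ \mathbb Ea_i^4\le15/\rho^3$, $\ \mathbb E\ell(\Lambda_{i-},a_i)\le1/\rho$, and $\mathbb E[\ell(B_i,b_i)+\log^+(b_i/B_i)]\le C/\rho^2$.*

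*Proofs.* See Appendices A.1 and A.2. ∎

#### 5.1.2 Evolution of the denoising loss

Theorem 3.1.1 is trivial if $d>K$ or if $K$ is bounded. So let $d\le K$, let $K$ be large, and let $t\in[\eta,T]$.

Until Step 2 of the proof of the theorem, we assume that $\mu^\star$ has finite support. Then $b_i$ is bounded above and below on $[\eta,T]\times\mathbb N^d$, and $a_i(x)=x_i/b_i(x-e_i)$. All functions to which we apply (2) grow polynomially, as do their time derivatives. Since $X$ has Poisson tails, these applications are justified.

With $\Xi_0=400\log K$, Lemma 5.1.2(a) gives
$$\mathbb E\,\Xi\le C\log K,\qquad \mathbb E[\Xi^2\mathbf 1_{\Xi>\Xi_0}]\le CK^{-20}.\tag{5}$$
Let $r_{ij}(x)=b_j(x+e_i)/b_j(x)$, which is symmetric in $i,j$. Define
$$J_1=\mathbb E\sum_{i,j}b_ib_j\,\ell(r_{ij},1),\qquad J_2=\mathbb E\sum_{i,j}\big[b_i\psi(r_{ij})+\psi(1/r_{ij})\big].$$

**Lemma 5.1.3.** $\int_\eta^T(\rho J_1+J_2)\,dt\le Cd\log K$.

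*Proof.* By (1) and (4),
$$\mathcal G\ell(b_j,1)\ge(b_j-1)\log b_j+\sum_ib_ib_j\ell(r_{ij},1),$$
$$\tilde{\mathcal G}\ell(B_j,1)=(B_j-1)\log B_j+(B_j-\rho)\,\ell(B_j-\alpha/\rho,B_j)\le(B_j-1)\log B_j+\rho^{-2}.$$
Let $U=\mathbb E\sum_j\ell(B_j,b_j)=\mathbb E\sum_j[\ell(B_j,1)-\ell(b_j,1)]$. Using (2), $\mathbb E[B_j|X]=b_j$ and Lemma 5.1.2(c), we get
$$J_1\le U'+\mathbb E\sum_j\big[\ell(B_j,b_j)+\log(b_j/B_j)\big]+d\rho^{-2}\le U'+Cd\rho^{-2}.$$
Integration by parts gives $\int\rho U'\le U(T)\le Cd$. Also $\int_\eta^T\rho^{-1}dt\le4\log K$. This bounds $\int\rho J_1$.

Next, $\mathcal G(-\log b_j)=1/b_j-1+\sum_\sigma\lambda_\sigma\psi\big(b_j(\sigma x)/b_j(x)\big)$. Since $\mu_t(x+e_i)a_i(x+e_i)=\mu_t(x)$, the last sum has expectation $J_2$ after summing over $j$. Also $\frac d{dt}\mathbb E\log(X_j+1)\le1$. Hence
$$J_2\le2d+\frac d{dt}\sum_j\mathbb E\log\frac{b_j}{X_j+1}.$$
Each expectation on the right equals $-\mathbb E[a_j\log a_j]$. As $\mathbb Ea_j=1$, Jensen's inequality places it in $[-\log(2/\rho),0]$. Integrating completes the proof. ∎

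The denoising loss of a data point $x_0$ is
$$L_{x_0}(t)=\mathbb E^{x_0}\sum_\sigma\ell(\Lambda_\sigma,\lambda_\sigma).$$
Put $w_\sigma=\Lambda_\sigma/\lambda_\sigma$ and $\theta_\sigma=w_\sigma-1$. If $\lambda_\sigma=0$, then $\Lambda_\sigma=0$, and we set $w_\sigma=1$.

**Lemma 5.1.4.** *We have $L_{x_0}'\le\mathbb E^{x_0}[\theta^\top\mathsf C\theta+\mathcal R]$, where $\mathcal R\ge0$ and $\mathbb E\mathcal R\le Cd\rho^{-2}\log K$.*

*Proof.* Fix $\sigma'=(j,\pm)$ and write $\Lambda,\lambda,w$ for the quantities with this index. By (3) and (4),
$$\tilde{\mathcal G}\lambda=\pm(\lambda-1)+\zeta,\qquad \zeta:=\sum_\sigma\theta_\sigma(\mathsf C-\Gamma)_{\sigma\sigma'} .$$
We claim that
$$\tilde{\mathcal G}\ell(\Lambda,\lambda)\ge-\theta_{\sigma'}\zeta-\mathbf 1_{\sigma'=(j,-)}\Big[\ell(\Lambda,a_j)+w+a_j+\frac{X_j+1}{b_j}\Big].\tag{6}$$

*Case $\Lambda>0$.* Freeze $w$ at its current value. The function $\ell(y,z)-y\log w+(w-1)z$ is nonnegative and vanishes at the current value of $(\Lambda,\lambda)$. Therefore
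$$\tilde{\mathcal G}\ell(\Lambda,\lambda)\ge\log w\;\tilde{\mathcal G}\Lambda-(w-1)\tilde{\mathcal G}\lambda=\pm[\ell(\Lambda,\lambda)+\psi(w)]-\theta_{\sigma'}\zeta .$$
For the sign $+$ this gives (6). For the sign $-$, use $1/w\le\rho a_j$, which implies $\psi(w)\le w+a_j$.

*Case $\Lambda=0<\lambda$.* Here the sign is $-$, $A_j=0$ and $\theta_{\sigma'}=-1$. The function $\ell(\Lambda,\lambda)-\lambda$ vanishes as long as $A_j=0$. After the jump $A_j\to1$, which has rate $\rho$, it is at least $-a_j(X+e_j)=-(X_j+1)/b_j$. So $\tilde{\mathcal G}\ell\ge1-a_j+\zeta-(X_j+1)/b_j$.

*Case $\Lambda=\lambda=0$.* Here $\theta_{\sigma'}=0$ and $\tilde{\mathcal G}\ell\ge0$. This proves (6).

The bracket in (6) has expectation at most $C\rho^{-2}$ by Lemma 5.1.2. Sum (6) over $\sigma'$ and use (2). It remains to bound $-\theta^\top\Gamma\theta$. The diagonal of $\Gamma$ is nonnegative, so
$$-\theta^\top\Gamma\theta\le\sum_i\theta_{i+}\theta_{i-}\le\sum_i(1+w_{i+}w_{i-})\mathbf 1_{X_i\ge1}.$$
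For $x_i\ge1$, (3) and Lemma 5.1.2(b) give
$$\mathbb E[w_{i+}w_{i-}|X=x]=b_i(x-e_i)/b_i(x)\le4+3\Xi/\rho^2 .$$
We conclude by (5). ∎

**Lemma 5.1.5.** $\int_\eta^T\rho_t\,\mathbb E\big[(L'_{X_0}(t))_+\big]dt\le Cd\log^2K$.

*Proof.* The upper bound in Lemma 5.1.4 is nonnegative. By Lemma 5.1.3, it therefore suffices to prove
$$\mathbb E\,\theta^\top\mathsf C\theta\le C\Big(J_1+\frac{\log K}{\rho}J_2+\frac{d\log K}{\rho^2}\Big).\tag{7}$$
Split $\theta$ into its birth and death parts. Since $\mathsf C$ is positive semidefinite and $\mathbb E[\theta_\sigma\theta_{\sigma'}|X]=\mathsf C_{\sigma\sigma'}/(\lambda_\sigma\lambda_{\sigma'})$,
$$\mathbb E\,\theta^\top\mathsf C\theta\le2\,\mathbb E\sum_{i,j}\frac{\mathsf C_{i+,j+}^2}{b_ib_j}+2\,\mathbb E\sum_{i,j}\frac{\mathsf C_{i-,j-}^2}{a_ia_j}.$$

*Births.* By (3), the first sum is at most $2\sum_{i,j}b_ib_j(r-1)^2+2d\rho^{-2}$, where $r=r_{ij}$. If $r\le8$, then $(r-1)^2\le16\,\ell(r,1)$. If $r>8$, then $r\le2\psi(r)$, and Lemma 5.1.2(b) gives $rb_i\le6\Xi/\rho$ and $rb_j\le6\Xi/\rho$. In all cases
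$$b_ib_j(r-1)^2\le16\,b_ib_j\ell(r,1)+\frac{12\,\Xi_0}\rho\,b_i\psi(r)+\frac{36\,\Xi^2}{\rho^2}\mathbf 1_{\Xi>\Xi_0}.$$
By (5), the birth sum satisfies the bound in (7).

*Deaths, $i\ne j$.* At $y=x+e_i+e_j$ we have $\mathsf C_{i-,j-}=a_ia_j(r_{ij}(x)-1)$ and $\mu_t(y)a_ia_j=\mu_t(x)/r_{ij}(x)$. So the expectation of this term is
$$\mathbb E\big[(r-1)^2/r\big]=\mathbb E[\psi(r)+\psi(1/r)].$$
As $b_i\ge\rho$, these terms sum to at most $J_2/\rho$.

*Deaths, $i=j$.* By (3), $0\le\mathsf C_{i-,i-}/a_i\le a_i(x-e_i)+1/\rho$. Moreover,
$$\mathbb E\big[a_i(X-e_i)^2\mathbf 1_{X_i\ge1}\big]=\mathbb E\Big[a_i^2\frac{b_i}{X_i+1}\Big]\le\frac3\rho\,\mathbb E[a_i^2\,\Xi]\le\frac{C\log K}{\rho^2}.$$
The last step uses $\mathbb Ea_i^2\le2/\rho$ on $\{\Xi\le\Xi_0\}$. On the complement it uses Cauchy–Schwarz, the bound on $\mathbb Ea_i^4$, and (5). ∎

#### 5.1.3 Convergence proof

The derivative $\omega'=1/(\rho\log K)+e^{-t/4}$ is decreasing, and $\omega(T)-\omega(\eta)\le8$. For large $K$ and $t\in I_k$ it follows that
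$$h_k\le\frac{8\log K}K\rho_{s_k}\le\frac{\rho_{s_k}}2\le\rho_t,\qquad h_k\le\frac{16}Ke^{t/4}.\tag{8}$$
For $t\in I_k$, let $\bar\lambda_\sigma=q_\sigma(X_t)u_\sigma(s_k,X_{s_k})$ be the rates of the sampler with exact scores, and let $\bar L_{x_0}(t)=\mathbb E^{x_0}\sum_\sigma\ell(\Lambda_\sigma,\bar\lambda_\sigma)$. Define
$$G_s(x_0)=\mathbb E^{x_0}\big(|X_s|-|b(s,X_s)|\big)_+,\qquad \mathsf M=\mathbb E\min\{1,\sqrt{|X_0|}/K\}.$$

**Lemma 5.1.6.** *Let $s=s_k$, $h=h_k$ and $t\in I_k$. There is a function $N_s\ge0$ with $\mathbb EN_s(X_0)\le Cd\rho_s^{-2}$ such that*
$$\bar L_{x_0}(t)-L_{x_0}(s)\le Ch\big[N_s(x_0)+h\alpha_s|x_0|+G_s(x_0)\big].$$

*Proof.* Fix a coordinate and drop its index. Quantities without a time subscript are taken at time $s$. Put $\delta=s-t$, and let $\mathbb E_s$ condition on $(X_0,D_s,A_s)$.

*Births.* By (4), $\mathbb E_sB_t=B+(e^\delta-1)(B-1)$. Conditionally, $D_t\sim\mathrm{Bin}(D,\rho_t/\rho)$, so $B_t$ has conditional variance at most $C\delta B/\rho^2$. By (1) and $B\ge\rho$,
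$$\mathbb E_s\ell(B_t,B)\le Ch\rho^{-2}+Ch^2B,$$
$$\mathbb E_s\ell(B_t,b)-\ell(B,b)=\mathbb E_s\ell(B_t,B)+(e^\delta-1)\big[\ell(B,b)+\log(b/B)+B-b\big].$$
Sum over the coordinates and use $\mathbb E^{x_0}|B|=\mathbb E^{x_0}|X|=\alpha|x_0|+\rho d$. The terms $B-b$ contribute at most $ChG_s(x_0)$. The other terms are of the stated form by Lemma 5.1.2(c).

*Deaths.* Write $\Lambda_t=A_t/\rho_t$, $u=u_-(s,X_s)$ and $v=u\,(X\vee1)$. Thus $v=a$ if $X\ge1$, and $v=1$ otherwise. The difference $\ell(\Lambda_t,uX_t)-\ell(\Lambda,uX)$ equals
$$[\ell(\Lambda_t,1)-\ell(\Lambda,1)]-(\Lambda_t-\Lambda)\log v+\Lambda_t\log\frac{X\vee1}{X_t\vee1}+u(X_t-X).$$
We bound the four terms under $\mathbb E^{x_0}$.

1. We have $\mathbb E^{x_0}\ell(\Lambda_t,1)=\mathbb E\log(A_t+1)-\log\rho_t$, and $\mathbb E\log(A_t+1)$ increases with $t$. So the first term is at most $\log(\rho/\rho_t)\le2h/\rho$.
2. By (4), the second is $(1-e^{-\delta})\mathbb E^{x_0}[(\Lambda-1)\log v]\le h\,\mathbb E^{x_0}[\Lambda v+1/v]$.
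3. The logarithm in the third is at most the number of arrivals in $(t,s]$, which is independent of $\Lambda_t$. This term is at most $h$.
4. The fourth is at most $(e^\delta-1)\mathbb E^{x_0}[uB]$, by counting backward births.

It remains to average over $X_0$. By Lemma 5.1.2,
$$\mathbb E[\Lambda v]=\mathbb Ea^2\le\frac2\rho,\qquad \mathbb E\frac1v\le1+\mathbb E\Big(\frac b{X+1}\Big)^2\le\frac C{\rho^2},\qquad \mathbb E[uB]\le2\,\mathbb E\Big[v\frac b{X+1}\Big]\le\frac C{\rho^2}.\qquad∎$$

**Lemma 5.1.7.** $\mathbb E\big[G_s(X_0)\mathbf 1_{|X_0|\le K^2}\big]\le C\rho_s^{-1/2}\big(\sqrt d+\sqrt{\alpha_s}\,K\mathsf M\big)$.

*Proof.* Put $m=\alpha|X_0|+\rho d$ and $\bar m=2(\alpha K^2+d)$. Given $X_0$, the variable $|X|$ has mean $m$ and variance at most $m$. Also $|X|-|B|=|X_0|-|D|/\rho+|A|-\rho d$ has mean zero and variance at most $m/\rho$. By Jensen's inequality,
$$(|X|-|b|)_+\le|X|\mathbf 1_{|X|>\bar m}+\mathbb E\big[\mathbf 1_{|X|\le\bar m}(|X|-|B|)_+\,\big|\,X\big].$$

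If $|X_0|\le K^2$, then $m\le\bar m/2$. The first term is then at most $2\big||X|-m\big|$, whose mean given $X_0$ is at most $2\sqrt m$.

For the second term, drop the restriction on $X_0$, use the tower property, and condition on $X_0$. The conditional mean of $\mathbf 1_{|X|\le\bar m}(|X|-|B|)_+$ is always at most $\sqrt{m/\rho}$. If $m>2\bar m$, Chebyshev's inequality bounds it by $4\bar m/m\le2$.

Both contributions are thus at most $C\,\mathbb E\sqrt{\min(m,\bar m)/\rho}$. Finally, $\min(m,\bar m)\le2\alpha\min(|X_0|,K^2)+2d$. ∎

**Proof of Theorem 3.1.1.** Put $\Delta=d\log^3K/K+\mathsf M$ and $\Omega_0=\{|X_0|\le K^2\}$. Note that $\mathbb P(\Omega_0^c)\le\mathsf M$ and $\mathbb E[|X_0|\mathbf 1_{\Omega_0}]\le K^2\mathsf M$.

*Step 1: exact scores and finite support.* Along the backward path on $[\eta,T]$, let
$$W=\sum_{\text{jumps}}\log\frac{\bar\lambda_\sigma}{\lambda_\sigma}-\int_\eta^T\sum_\sigma(\bar\lambda_\sigma-\lambda_\sigma)\,dt .$$
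The two families of rates allow the same moves and do not explode. By Girsanov's theorem, $\mathbb Q=e^W\mathbb P$ is a probability measure under which this path is the exact-score sampler started from $\mu_T$. Given $X_0$, the jumps have intensities $\Lambda_\sigma$ under $\mathbb P$. Hence
$$g(x_0):=-\mathbb E^{x_0}W=\sum_k\int_{I_k}\big[\bar L_{x_0}(t)-L_{x_0}(t)\big]dt .$$
For $t\in I_k$ we have $L_{x_0}(s_k)-L_{x_0}(t)\le\int_{I_k}(L_{x_0}')_+$. Lemmas 5.1.5–5.1.7 and (8) now give
$$\mathbb E[g_+(X_0)\mathbf 1_{\Omega_0}]\le\frac{Cd\log^3K}K+C\sum_kh_k^2\Big[\frac d{\rho^2}+\sqrt{\frac\alpha\rho}\,K\mathsf M+h_k\alpha K^2\mathsf M\Big](s_k)\le C\Delta .$$
The last step uses that $e^{t/4}\sqrt{\alpha_t/\rho_t}$ and $e^{t/2}\alpha_t$ are integrable on $(0,\infty)$.

Since $e^y\ge1+y$, every set $\mathsf A$ satisfies
$$\mathbb Q(X_0\in\mathsf A)\ge\mathbb E\big[(1+W)\mathbf 1_{\Omega_0}\mathbf 1_{X_0\in\mathsf A}\big]\ge\mu^\star(\mathsf A)-C\Delta .$$
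In the same way, the squared Hellinger distance satisfies
$$\mathbb E(e^{W/2}-1)^2=2-2\,\mathbb Ee^{W/2}\le2\,\mathbb P(\Omega_0^c)+\mathbb E[g_+\mathbf 1_{\Omega_0}]\le C\Delta .$$
So every event $E$ satisfies
$$\mathbb Q(E)\le2\,\mathbb P(E)+C\Delta.\tag{9}$$
We have $\mathbb P(X_\eta\ne X_0)\le\mathbb E\min\{1,\eta(d+|X_0|)\}\le\Delta$. By (9), the law of $X_\eta$ under $\mathbb Q$ is therefore within $C\Delta$ of $\mu^\star$.

*Step 2: arbitrary data.* From now on, $\mathbb P$ and $\mathbb Q$ denote the laws of the states at the grid times. Condition $\mu^\star$ on $\{|x|\le n\}$ and let $n\to\infty$. The scores converge pointwise, and $\mathsf M$ converges. So $\mathbb P$ and $\mathbb Q$ converge pointwise, and hence in total variation. The conclusion of Step 1 and the bound (9) thus hold for every $\mu^\star$.

*Step 3: estimated scores.* Let $Z_k$ be the likelihood ratio of $\mathbb Q$ to $\mathbb P$ for the states at $s_0,\dots,s_k$. Let $\kappa$ be the first $k<K$ at which $Z_k>4$ or $\max_i\xi_i>\rho_{s_k}/h_k$, with $\kappa=\infty$ if there is none.

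The event $E=\{\max_kZ_k>4\}$ has $\mathbb P(E)\le\mathbb Q(E)/4$, so (9) gives $\mathbb Q(E)\le C\Delta$. By Lemma 5.1.2(a) and (8), the second condition occurs with $\mathbb P$-probability at most $CdKe^{-K/(32\log K)}\le C\Delta$. Using (9) again, $\mathbb Q(\kappa<\infty)\le C\Delta$.

Let $\mathbb Q'$ use estimated scores at the steps $k<\kappa$ and exact scores afterwards. Consider a step $k<\kappa$ that starts at $x$. If $x_i\ge1$, the mean of coordinate $i$ under $\mathbb Q$ stays below $x_i+h_kb_i\le3x_i$ during the step. If $x_i=0$, the two death scores agree. The KL divergence of the step is therefore at most $3h_k\sum_\sigma q_\sigma\ell(u_\sigma,\hat u_\sigma)(s_k,x)$. Since $Z_k\le4$, H1 gives $\mathrm{KL}(\mathbb Q|\mathbb Q')\le12\,\mathcal E^2$.

On $\{\kappa=\infty\}$, the law $\mathbb Q'$ agrees with that of the estimated-score sampler started from $\mu_T$. By Pinsker's inequality, the latter is within $C\Delta+\sqrt6\,\mathcal E$ of $\mathbb Q$. Finally, starting from $\gamma$ costs at most
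$$\|\mu_T-\gamma\|_{\rm TV}\le\mathbb E\min\{1,e^{-T}|X_0|\}+de^{-T}\le\Delta .\qquad∎$$

### 5.2 The lower bound in the size of the counts

**Proof of Theorem 3.2.1.** Put $\vartheta_t=1+(\vartheta-1)e^{-t}$, so that $\mu_t=(1-w)\gamma+w\,\mathrm{Poi}(\vartheta_t)^{\otimes d}$. The score of a mixture is a weighted average of the scores of its components. Hence $u_{i+}\le\vartheta_t$ and $u_{i-}\ge1/\vartheta_t$, including at $x_i=0$.

Let $s(t)=s_k$ for $t\in(s_{k+1},s_k]$, and $s(t)=\infty$ for $t\notin(\eta,T]$. By coupling particles, the sampler is dominated by the chain with birth rate $\vartheta_{s(t)}$ and death rate $1/\vartheta_{s(t)}$ per particle. That chain has independent $\mathrm{Poi}(z_t)$ coordinates, where
$$z_T=1,\qquad -z_t'=\vartheta_{s(t)}-z_t/\vartheta_{s(t)} .$$
Extend $z$ continuously by constants outside $[\eta,T]$, and let $y=\vartheta_t-z_t$. For almost every $t$,
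$$-y'\ge\vartheta_t-\vartheta_{s(t)}-y/\vartheta_{s(t)} .$$
Since $y>0$ for $t\ge T$, this implies $y\ge0$ everywhere. It then gives $-(e^{-t}y)'\ge e^{-t}(\vartheta_t-\vartheta_{s(t)})$. The grid cuts $[0,1]$ into at most $K+2$ intervals, so
$$y_0\ge e^{-2}(\vartheta-1)\int_0^1\big(\min\{s(t),1\}-t\big)\,dt\ge\frac{e^{-2}(\vartheta-1)}{2(K+2)} .$$
Thus $|Y_\eta|$ is stochastically dominated by $\mathrm{Poi}(m-\delta)$, where $\delta=e^{-2}m/(12K)$.

For (i), take $j=\lfloor m\rfloor$ and test the event $\{|x|>j\}$. By Stirling's formula, $e^{-z}z^j/j!\ge c/\sqrt m$ on $[m-\sqrt m,m]$. Therefore
$$\mathrm{err}(\mu^\star,\mathbf s)\ge\int_{m-\delta}^m\frac{e^{-z}z^j}{j!}\,dz\ge c\min\{1,\delta/\sqrt m\}.$$

For (ii), test $\{|x|\ge m-\delta/2\}$. By Poisson tail bounds, this event has probability at least $w-e^{-c\delta^2/m}$ under $\mu^\star$, and at most $e^{-c\delta^2/m}$ under the sampler. ∎

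### 5.3 The lower bound in the dimension

#### 5.3.1 Construction of the example

We may assume that $d$ is large. For $y\in\mathbb N$ let
$$\phi_t(y)=\tfrac12\big(\rho_t^ye^{-\rho_t}-e^{-1}\big).$$
This is the one-dimensional semigroup applied to $\frac12(\mathbf 1_{y=0}-e^{-1})$. Under $\mathrm{Poi}(1)$ it has mean zero and second moment $\frac14e^{-2}(e^{\alpha^2}-1)\le\alpha^2$. Since $y\rho^{y-1}\alpha\le1$ and $y(y-1)\rho^{y-2}\alpha^2\le2$,
$$|\phi_t|\le\tfrac12,\qquad|\partial_t\phi_t|+|\partial_t^2\phi_t|\le C,\qquad\phi_t(y)-\phi_t(y+1)=\tfrac12\alpha\rho^ye^{-\rho}.\tag{10}$$

For a word $z\in\{\pm1\}^d$, put $F^z_t(x)=\prod_i(1+z_i\phi_t(x_i))$. This is a probability density with respect to $\gamma$, and $\partial_tF^z=\mathcal LF^z$. Draw $N=2^n$ independent uniform words $z^1,\dots,z^N$, and set
$$V_l=F_t^{z^l}/N,\qquad f_t=\tfrac12+\tfrac12\sum_{l=1}^NV_l .$$
The integer $n$ will also be random. We write $\mathbf P,\mathbf E$ for the randomness of $n$ and the words.

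Our candidate data distributions are $\mu^\tau=f_\tau\gamma$ for $\tau\ge0$. At time $t$, the forward process from $\mu^\tau$ has density $f_{t+\tau}$. Each $\mu^\tau$ is a mixture of product laws whose factors have density in $[1/2,3/2]$ with respect to $\mathrm{Poi}(1)$. This gives the bounds on moments and scores in Theorem 3.2.2.

Let $\mathbb Q^\tau$ be the path law of the exact-score sampler for $\mu^\tau$, with output law $\nu^\tau$. Let $\mathbb P^\gamma$ be the path law of the stationary chain, which is the sampler with all scores equal to one. Define
$$\Phi_t(x)=\sum_\sigma q_\sigma(x)\,\psi\Big(\frac{f_t(\sigma x)}{f_t(x)}\Big),\qquad\mathcal I(t)=\mathbb E_\gamma\Phi_t,\qquad H(t)=-\mathbb E_\gamma\log f_t .$$

**Lemma 5.3.1.** *We have*
$$H(t)=\int_t^\infty\mathcal I,\qquad \mathrm{KL}(\mathbb P^\gamma|\mathbb Q^\tau)\le\sum_kh_k\,\mathcal I(s_k+\tau),\qquad 2\,\mathrm{err}(\mu^\tau,\mathbf s)\ge H(\tau)-\mathrm{KL}(\gamma|\nu^\tau).$$

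*Proof.* First, $-H'=\mathbb E_\gamma[\mathcal Lf/f-\mathcal L\log f]=\mathcal I$ and $H(\infty)=0$.

Second, by Girsanov's theorem step $k$ contributes $\int_{I_k}\mathbb E\sum_\sigma q_\sigma(X_t)\psi(u_\sigma)\,dt$, where $u$ is frozen at the starting state $x$. If $x_i\ge1$, the conditional mean of coordinate $i$ under $\mathbb P^\gamma$ is $1+(x_i-1)e^{-(s_k-t)}\le x_i$. If $x_i=0$, then $\psi(u_{i-})=0$. So given $x$, the contribution is at most $h_k\Phi_{s_k+\tau}(x)$.

Third, $\gamma\le2\mu^\tau$ implies $\mathbb E_\gamma\log(\nu^\tau/\mu^\tau)\le2\sum_x(\nu^\tau-\mu^\tau)_+(x)$. ∎

The *planted law* at time $t$ gives the pair $(x,z)$ probability $\gamma(x)2^{-d}F_t^z(x)$. Under it, the pairs $(x_i,z_i)$ are i.i.d. and $x\sim\gamma$. The variable $\log_2F_t^z(x)$ has variance at most $Cd$ and mean $d\,\iota(t)$, where
$$\iota(t)=\tfrac12\,\mathbb E_{\mathrm{Poi}(1)}\sum_\pm(1\pm\phi_t)\log_2(1\pm\phi_t)$$
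is continuous and positive. Given $x$, the variable $\partial_t\log F_t^z(x)$ is a sum of bounded, independent, centered terms. Its conditional absolute mean is thus at most $C_0\sqrt d$, for an absolute constant $C_0$.

We call $x$ *critical at time $t$* if $|x|\le2d$, at least $d/4$ coordinates of $x$ vanish, and at $(t,x)$,
$$\max_lV_l\ge1,\qquad\sum_lV_l\le12,\qquad\sum_lV_l\,|\partial_t\log V_l|\le30\,C_0\sqrt d .$$

We fix the following absolute constants:
$$\kappa_1=\iota(0)/4,\qquad e^{-2t_1}=\kappa_1/4,\qquad \kappa_2=\tfrac12\min_{[0,t_1+1]}\iota,\qquad t_2\ge1\ \text{ with }\ e^{-2t_2}\le\kappa_2/4 .$$

**Lemma 5.3.2.**

*(a) If $n\ge\kappa_jd$ and $t\ge t_j$, for $j=1$ or $2$, then $\mathbf E\,\mathcal I(t)\le Ce^{-cd}e^{-2t}$.*

*(b) Let $n$ be a uniform integer in $[\kappa_1d,2\kappa_1d]$. For all $t$, $x$ and $\delta>0$,*
$$\mathbf P\big(\max_lV_l>\delta\big)\le\frac C{\delta d},\qquad\mathbf E\big[\Phi_t(x)\mathbf 1_{\max_lV_l\le\delta}\big]\le C\delta\Big(1+\frac{|x|}d\Big),\qquad\mathbf E\,\mathcal I(t)\le C .$$

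*(c) Let $n$ be a uniform integer in $[\kappa_2d,d]$. For $t\le t_1+1$, $\ \mathbf E\,\gamma(x\text{ is critical at time }t)\ge c/d$.*

*Proof.* See Appendix A.3. ∎

#### 5.3.2 Bridges at a critical state

Consider a block of consecutive steps that starts at time $s\le t_1$ and has total length at most $C_1/d$. Let $\tau\in[0,1]$. Let $P_x$ and $Q_x$ be the laws of the path in the block under $\mathbb P^\gamma$ and $\mathbb Q^\tau$, started from $x$. We denote the final state by $y$.

**Lemma 5.3.3.** *If $x$ is critical at time $s+\tau$, then*
$$\sum_yP_x(y)\,\mathrm{KL}\big(P_x(\cdot|y)\,\big|\,Q_x(\cdot|y)\big)\ge c\,d^2{\sum_k}'h_k^2 .$$
*The primed sum runs over the steps of the block except one longest step. The constant $c$ and the required size of $d$ depend only on $C_1$.*

*Proof.* Put $t=s+\tau$. For $i\ne j$ let
$$r_{ij}=\frac{f_t(x)f_t(x+e_i+e_j)}{f_t(x+e_i)f_t(x+e_j)} .$$

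*Many pairs interact.* Regard $f_t$ as a mixture in which component $0$ is the constant $1$. The posterior weights at $x$ are $p_0=1/(1+\sum_lV_l)$ and $p_l=p_0V_l$. Let $U^l_i$ be the birth score of component $l$ in direction $i$, and let $\Sigma$ be the covariance matrix of $U^l$ under $p$. The components are products, so $r_{ij}-1=\Sigma_{ij}/(u_{i+}u_{j+})$.

By criticality, $p_0\ge1/13$ and $p_l\ge1/13$ for some $l\ge1$. By (10), $|U_i^l-U_i^0|\ge c$ at each zero coordinate of $x$. Since $\Sigma\succeq p_0p_l(U^l-U^0)(U^l-U^0)^\top$, we get $\sum_{i,j}\Sigma_{ij}^2\ge cd^2$. The entries of $\Sigma$ are bounded. So at least $cd^2$ pairs $i<j$ satisfy $|\log r_{ij}|\ge c$.

*The density hardly moves in the block.* Fix such a pair. Let $x'$ be one of $x$, $x+e_i$, $x+e_j$, $x+e_i+e_j$, and let $|t'-t|\le C_1/d$. By (10), both $\log V_l$ and $\partial_t\log V_l$ change by at most $C$ between $(t,x)$ and $(t',x')$. Criticality then gives
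$$|\partial_t\log f_{t'}(x')|\le C\sqrt d.\tag{11}$$
So each of the four values $f_{t'}(x')$ varies by a factor $1+O(d^{-1/2})$ over the block.

*Two kinds of bridges.* Consider the paths whose only jumps are one birth in coordinate $i$ and one in coordinate $j$. Let $E_1$ contain those with both births in the same step, and $E_2$ the others. The total jump rate under $P_x$ along these paths is at most $3d+2$. Hence
$$P_x(E_1)\ge c\sum_kh_k^2,\qquad P_x(E_2)\ge c\sum_{k\ne k'}h_kh_{k'} .$$
Both are at least $c\sum_k'h_k^2$. We may assume that the block has at least two steps.

We have $\sum_\sigma q_\sigma(u_\sigma-1)=\partial_t\log f$. By (11), the total jump rates under $Q_x$ and $P_x$ differ by $O(\sqrt d)$ along these paths. Up to a factor $1+O(d^{-1/2})$, the density $dQ_x/dP_x$ therefore equals $u_{i+}u_{j+}$ on $E_1$. On $E_2$ the score is updated between the two births, and the density equals $u_{i+}u_{j+}r_{ij}$ up to such a factor.

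Let $y=x+e_i+e_j$ and $\chi=P_x(y)/Q_x(y)$. Apply data processing to the partition formed by $E_1$, $E_2$ and the rest, and use $\ell\ge0$. The term of $y$ in the lemma is at least
$$\sum_{E\in\{E_1,E_2\}}P_x(E)\,\psi\Big(\chi\frac{Q_x(E)}{P_x(E)}\Big).$$
The two arguments of $\psi$ have ratio $r_{ij}(1+O(d^{-1/2}))$, so one of them is bounded away from $1$. The term is thus at least $c\sum_k'h_k^2$. Summing over the pairs proves the lemma. ∎

#### 5.3.3 Proof of Theorem 3.2.2

Call a step *active* if $s_k\le t_1$. Let $\beta>0$ be a small absolute constant, fixed in Case 1.

**Case 1: coarse grids.** Suppose there is a set $\mathcal K$ of at most $\beta^2d$ active steps such that the other active steps have total length at most $\beta$.

Take $\tau=0$ and $n$ as in Lemma 5.3.2(b). Say that a step of $\mathcal K$ *fails* if $\max_lV_l>\beta$ at its start. Let $\mathbb Q'$ be the sampler that uses the score $1$ on failed steps and exact scores otherwise. It agrees with $\mathbb Q^0$ on paths without failures. By Lemma 5.3.2(a,b) and the bound for one step in the proof of Lemma 5.3.1,
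$$\mathbf E\,\mathbb P^\gamma(\text{some step fails})\le C\beta,\qquad\mathbf E\,\mathrm{KL}(\mathbb P^\gamma|\mathbb Q')\le C\beta t_1+C\beta+Ce^{-cd}\sum_kh_ke^{-2s_k}.$$
The last sum is at most $1/2$. By Pinsker's inequality, we can fix $\beta$ so that $\mathbf E\|\gamma-\nu^0\|_{\rm TV}\le1/8$ for large $d$.

Now let $\mathsf A=\{x:\max_lF_0^{z^l}(x)>2^{3\kappa_1d}\}$. Markov's inequality gives $\gamma(\mathsf A)\le2^{-\kappa_1d}$. Chebyshev's inequality under the planted law gives $\mathbf E\mu^0(\mathsf A)\ge1/2-o(1)$. Hence some code has $\mathrm{err}(\mu^0,\mathbf s)\ge1/4$.

**Case 2: all other grids.** Divide $[0,t_1]$ into $\lfloor\beta^2d/2\rfloor$ equal closed cells. The steps contained in one cell form a block of length at most $C_1/d$, with $C_1$ absolute.

Remove the active steps that lie in no cell, and one longest step of each block. At most $\beta^2d$ steps are removed. As Case 1 does not hold, the remaining active steps have total length more than $\beta$. By Cauchy–Schwarz,
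$$\sum_{\text{blocks}}{\sum_k}'h_k^2\ge\beta^2/K .$$

Take $n$ as in Lemma 5.3.2(c), and define
$$\mathcal D(\tau)=\mathrm{KL}(\mathbb P^\gamma|\mathbb Q^\tau)-\mathrm{KL}(\gamma|\nu^\tau)\ge0 .$$
Condition both path laws on the states at $T$, at $\eta$ and at the ends of the blocks. Both laws are Markov at grid times, so the conditioned paths consist of independent bridges. By the chain rule and data processing, $\mathcal D(\tau)$ is at least the sum over blocks of the mean divergences between bridges. Under $\mathbb P^\gamma$ each block starts from $\gamma$. Lemmas 5.3.2(c) and 5.3.3 therefore give
$$\mathbf E\,\mathcal D(\tau)\ge\frac cd\cdot d^2\cdot\frac{\beta^2}K\ge\frac{cd}K\qquad(0\le\tau\le1).\tag{12}$$

By Lemma 5.3.1,
$$2\,\mathrm{err}(\mu^\tau,\mathbf s)\ge\mathcal D(\tau)+H(\tau)-\sum_kh_k\,\mathcal I(s_k+\tau).$$
We integrate over $\tau\in[0,t_2]$. Since $H$ is nonnegative and nonincreasing,
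$$\int_0^{t_2}\sum_kh_k\,\mathcal I(s_k+\tau)\,d\tau\le\sum_kh_kH(s_k)\le\int_0^\infty H .$$
Together with (12) and Lemma 5.3.2(a), this yields
$$2\int_0^{t_2}\mathbf E\,\mathrm{err}(\mu^\tau,\mathbf s)\,d\tau\ge\frac{cd}K-\int_{t_2}^\infty\mathbf EH\ge\frac{cd}K-Ce^{-cd}.$$
Some code and some $\tau$ satisfy the claimed bound. ∎

## Appendix A: Additional proofs

### A.1 Proof of Lemma 5.1.1

In one dimension, given $X_0=n$, the variable $X$ has generating function $G(z)=(\rho+\alpha z)^ne^{\rho(z-1)}$. The factorial moments of $D$ and $A$ give
$$\mathbb E^n[Bz^X]=G',\qquad\mathbb E^n[\Lambda_-z^X]=zG,\qquad\mathbb E^n[B\Lambda_-z^X]=zG',$$
$$\mathbb E^n\big[(B^2-\tfrac\alpha\rho(B-\rho))z^X\big]=G'',\qquad\mathbb E^n\big[(\Lambda_-^2-\Lambda_-/\rho)z^X\big]=z^2G .$$
Compare coefficients, use the conditional independence of the coordinates, and average over $X_0$. This gives $\mathbb E[\Lambda_\sigma|X]=\lambda_\sigma$ and
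$$\mathbb E[\Lambda_\sigma\Lambda_{\sigma'}|X=x]=\lambda_\sigma(x)\lambda_{\sigma'}(\sigma x)+\Gamma_{\sigma\sigma'} .$$
For opposite moves we used $a_i(x)b_i(x-e_i)=x_i$ and $b_i(x)a_i(x+e_i)=x_i+1$. This proves (3).

From the backward rates of $(D,A)$,
$$\tilde{\mathcal G}B=-\alpha+\frac{\alpha D}{\rho^2}-\frac{\alpha^2D}{\rho^2}=B-1,\qquad\tilde{\mathcal G}\Lambda_-=\frac{\alpha A}{\rho^2}+1-\frac A{\rho^2}=1-\Lambda_- .$$
Finally, let $S_\sigma F(x)=q_\sigma(x)F(\sigma x)$, so that $\lambda_\sigma=S_\sigma f/f$. We have $\mathcal G(F/f)=(\mathcal L-\partial_t)F/f$ and $\mathcal LS_{i\pm}-S_{i\pm}\mathcal L=\pm(S_{i\pm}-1)$. Together these give the second identity in (4). ∎

### A.2 Proof of Lemma 5.1.2

By definition, $b_i\le2x_i+\xi_i/\rho$ and $x_i+1\le2b_i+\xi_i/\rho$. With $b_i\ge\rho$, this proves (b).

For (a), fix a coordinate with initial value $n$, and let $S=n-D$. Define $\tilde\xi$ like $\xi$, with $B$ in place of $b$. Then
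$$\rho(B-2X)\le1+\alpha D-2\rho S,\qquad\rho(X-2B)\le A+\rho S-2\alpha D .$$
Using $e^y\le1+y+y^2$ for $|y|\le1$, we get
$$\mathbb E^ne^{(\alpha D-2\rho S)/4}=(\rho e^{\alpha/4}+\alpha e^{-\rho/2})^n\le1 .$$
By symmetry, $\mathbb E^ne^{(\rho S-2\alpha D)/4}\le1$. Hence $\mathbb Ee^{\tilde\xi/4}\le C$. Jensen's inequality, conditionally on the full state, transfers this bound to $\xi$.

The law of $X\pm e_j$, restricted to $\mathbb N^d$, has density $a_j$ or $b_j/(x_j+1)$ with respect to $\mu_t$. Both densities have $\mathrm L^2$ norm at most $C/\rho$, by Jensen's inequality and by (b). Cauchy–Schwarz gives $\mathbb Ee^{\xi_i(X\pm e_j)/8}\le C/\rho$. Summing over $i,j$ and the signs completes (a).

The first three bounds in (c) follow from $a=\mathbb E[A/\rho\,|X]$ and $\mathbb E\ell(A/\rho,a)\le\mathbb E\ell(A/\rho,1)\le1/\rho$.

For the last one, note that $B-X=\rho-A-(S-\alpha n)/\rho$. By (1),
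$$\mathbb E\ell(B,b)\le\mathbb E\ell(B,X+1)\le\mathbb E\frac{(B-X-1)^2}{S+1}\le\frac C{\rho^2}.$$
The final step uses Cauchy–Schwarz and the binomial bounds $\mathbb E^n(S-\alpha n)^4\le C(1+\alpha n)^2$ and $\mathbb E^n(S+1)^{-2}\le C(1+\alpha n)^{-2}$. Also,
$$\log^+\frac bB\le\frac b{X+1}+\frac{X+1}B\le\frac{3\xi}\rho+\frac{3\tilde\xi}{\rho^2},$$
which has mean at most $C/\rho^2$. ∎

### A.3 Proof of Lemma 5.3.2

The scores lie in $[1/3,3]$ and $f\ge1/2$. Hence
$$\Phi_t(x)\le C\sum_\sigma q_\sigma(x)\,[f_t(\sigma x)-f_t(x)]^2,\qquad\Phi_t(x)\le C(d+|x|).$$
Let $V_l^{(i)}\le2V_l$ be $V_l$ with its $i$-th factor removed. For $\sigma=(i,\pm)$, (10) gives
$$|f_t(\sigma x)-f_t(x)|\le\alpha\Big|\sum_lz_i^lV_l^{(i)}\Big|.\tag{13}$$
Given $n$, the signs $z_i^l$ are independent of each other and of the variables $V_l^{(i)}$.

(a) Given $n$, the right side of (13) has mean square $\alpha^2N^{-1}\prod_{j\ne i}(1+\phi_t(x_j)^2)$. Averaging over $\gamma$ bounds the conditional mean of $\mathcal I(t)$ by $Cd\,\alpha^22^{-n}e^{d\alpha^2}$. The claim follows from $n\ge\kappa_jd$ and $\alpha^2\le\kappa_j/4$.

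(b) Let $F=F_t^z(x)$ for a uniform word $z$, and let $F^{(i)}$ omit its $i$-th factor. Both have mean one. The integer $n$ takes at least $cd$ values, so a union bound gives
$$\mathbf P\big(\max_lV_l>\delta\big)\le\frac Cd\,\mathbb E_z\sum_{n\in\mathbb Z}2^n\mathbf 1_{2^n<F/\delta}\le\frac C{\delta d}.$$
On $\{\max_lV_l\le\delta\}$ we may insert the factor $\mathbf 1\{V_l^{(i)}\le2\delta\}$ in each term of (13). The resulting sum has mean square at most
$$\frac Cd\,\mathbb E_z\Big[F^{(i)}\sum_{n\in\mathbb Z}2^{-n}F^{(i)}\,\mathbf 1_{2^{-n}F^{(i)}\le2\delta}\Big]\le\frac{C\delta}d .$$
Summing over $\sigma$ gives the second bound. The third follows from the first two with $\delta=1$, since $\Phi_t\le C(d+|x|)$.

(c) Fix $n$ and draw $x\sim\gamma$. Let $\mathcal A_l$ be the event that $x$ is critical and $V_l\in[1,2)$. At most 12 of these events hold at once, and $N>F_t^{z^1}(x)/2$ on $\mathcal A_1$. So, given $n$,
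$$\Pr(x\text{ is critical})\ge\frac N{12}\Pr(\mathcal A_1)\ge\frac1{24}\Pr\nolimits_{\rm pl}(\mathcal A_1),$$
where under $\Pr_{\rm pl}$ the pair $(x,z^1)$ has the planted law and the other words remain independent and uniform.

With planted probability at least $0.9-o(1)$, all of the following hold:

- $|x|\le2d$, and $x$ has at least $d/4$ zero coordinates;
- $|\partial_t\log F^{z^1}_t(x)|\le10\,C_0\sqrt d$;
- the integer $n_0=\lfloor\log_2F_t^{z^1}(x)\rfloor$ lies in $[\kappa_2d,d]$.

Given such a pair, $n=n_0$ has probability at least $1/d$, and then $V_1\in[1,2)$. Given also $n$, the sums $\sum_{l\ge2}V_l$ and $\sum_{l\ge2}V_l|\partial_t\log V_l|$ have means at most $1$ and $C_0\sqrt d$. By Markov's inequality, both are at most ten times these values with probability at least $0.8$. In that case $\mathcal A_1$ holds, which proves (c). ∎
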